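# Interactive Clustering of Hyperplanes Takes Exponential Time under Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the clustering model of Balcan and Blum, a teacher corrects proposed clusterings by split and merge requests. Lelkes and Reyzin clustered $k$ hyperplanes in $\mathbb R^d$ at a cost exponential in $d$ and asked whether this dependence can be reduced. We show that it cannot be removed. Under the learning with errors (LWE) assumption, every polynomial-time algorithm needs $\Omega(m)$ queries on $m$ points, as the trivial algorithm does. If LWE is exponentially hard, making $o(m)$ queries takes time $2^{\Omega(d)}$. We also locate the boundary of tractability up to doubly logarithmic terms. There is an efficient algorithm when either $k$ or $d$ is bounded. Under the exponential hardness of Module-LWE, there is none when $k=(\log\log d)^5$ or when $d=(\log\log k)^2$. Our method also gives hardness results for $k$ conjunctions, $k$ half-spaces and $k$ Voronoi cells.

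**Keywords:** Interactive clustering · Query learning · Hyperplanes · Learning with errors

## 1 Introduction

This paper is about the computational cost of clustering with a teacher. In the model of Balcan and Blum [4], an algorithm proposes a partition of $m$ data points. The teacher, who has a target clustering in mind, points to one cluster that should be split or to two that should be merged. Any target can be found with $m$ queries, and the aim is to use far fewer when the clusters have a simple form.

With unlimited computation, a logarithmic number of queries is enough [3,4]. Lelkes and Reyzin [14] showed that computation can be a real obstacle. Their hard classes contain pseudorandom functions, so they are hard to learn even from labeled examples. This leaves open whether simple clusters, which are easy to learn from labels, can also be found from split and merge requests.

Hyperplanes are a natural test case. Given labels, one learns each cluster by taking an affine span. Given a teacher, $O(kd\log m)$ queries suffice. Yet the algorithm of [14] uses $O(k^{d+1})$ queries and $O(dm^{d+1})$ time, and the first open problem of that paper is whether the exponential dependence on $d$ can be reduced. Our results are as follows.

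- We cluster hyperplanes with $\binom{k+d}{d}$ queries, in time polynomial in this number and in the input length. This is efficient when either $k$ or $d$ is bounded. (Section 4)
- We give a general method for proving that a fast algorithm needs $\Omega(m)$ queries. It applies to classes that are easy to learn. (Section 5)
- Our main result is that hyperplanes cannot be clustered efficiently if LWE is hard for polynomial-size circuits. Under exponential LWE, any algorithm with $o(m)$ queries needs time $2^{\Omega(d)}$, and $(\log\log d)^5$ hyperplanes already require superpolynomial time. (Section 6)
- Under exponential Module-LWE, the dimension must appear in the exponent of $k$. The cost is $k^{\Omega(d/\log(d\log k))}$, against the upper bound $k^{O(d)}$. (Section 7)
- We rule out efficient algorithms for conjunctions, half-spaces and Voronoi cells when $k$ is part of the input. (Section 8)

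## 2 The Model

The algorithm receives a sample $S$ of $m$ distinct points with rational coordinates, and the number $k$ of target clusters. The target is a partition of $S$ in which every cluster is the intersection of $S$ with a member of a concept class $C$. For hyperplanes, this means that each sample point lies on exactly one of $k$ unknown hyperplanes of $\mathbb R^d$.

A query is an arbitrary partition of $S$. If it equals the target, the algorithm has succeeded. Otherwise the teacher either issues a `split` request for a hypothesis cluster that meets two target clusters, or a `merge` request for two hypothesis clusters inside one target cluster. The teacher may choose any valid request. Algorithms may be randomized, and must succeed with probability at least $2/3$ against every teacher.

Following [14], an algorithm is *efficient* if it takes $\mathrm{poly}(k,m,\log|C|)$ time and $\mathrm{poly}(k,\log m,\log|C|)$ queries. We also allow time polynomial in the input length. For our classes, restricted to the sample, $\log|C|=O(d\log m)$. The lower bounds hold for a much more generous notion.

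**Definition 1.** *Let $F$ be nondecreasing in both arguments. An algorithm has **cost** $F$ if it uses at most $F(k,d)+m/500$ queries and $F(k,d)\cdot L^{O(1)}$ time, where $L$ is the bit length of the sample.*

An efficient algorithm has polynomial cost. So does any polynomial-time algorithm that makes $\mathrm{poly}(k,d)\,m^{1-\varepsilon}$ queries for a fixed $\varepsilon>0$.

We write $[N]=\{0,\dots,N-1\}$. Logarithms are binary.

## 3 Previous Work

Balcan and Blum [4] gave efficient algorithms for intervals and disjunctions, and an algorithm for conjunctions that is efficient for constant $k$. They also gave a generic, computationally inefficient algorithm. Awasthi and Zadeh [3] improved its query bound to $O(k\log|C|)$ and studied axis-aligned rectangles. Later work considers local edits under stability assumptions [2] and a general framework for learning from corrections [9].

The closest work is that of Lelkes and Reyzin [14]. Besides hyperplanes, they clustered linear functionals over finite fields, and they proved cryptographic lower bounds for threshold circuits, formulas and automata. We keep the outline of their argument: simulate the teacher, and observe that no algorithm can finish early on truly random data. Their simulator knows the whole target clustering. That is impossible in a reduction for hyperplanes, since anyone who knows the clusters can recognize a genuine instance by linear algebra. We know of no published computational lower bound in this model for the classes studied here.

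LWE was introduced by Regev [16]; see Langlois and Stehlé [13] for the module version. That LWE samples concentrate on parallel hyperplanes or slabs underlies hardness results for intersections of half-spaces [12,17], Gaussian mixtures [6,11] and noisy half-spaces [8]. Parallel hyperplanes do not help us, because each merge request gives a linear equation in their common normal.

We borrow several tools. Linearizing a product of linear forms is familiar from [1,19]. Lemma 2 adapts the lossy-matrix argument of Goldwasser et al. [10]; LWE with sparse secrets was studied in [11]. Our rounding steps are forms of modulus switching [5]. The Boolean encoding in Sect. 8 is similar to that of Daniely and Shalev-Shwartz [7], and Vardi [18] tabulates blocks of LWE samples to prove hardness of learning juntas. The new ingredients are the teacher of Sect. 5 and the ways of cutting one sample into two independent-looking points of the same cluster.

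## 4 Clustering Hyperplanes by Linearization

We begin with the upper bound. The idea is to apply the graph algorithm that [14] uses for linear functionals to the product of the $k$ hyperplane equations.

Let $N=\binom{k+d}{d}$, and let $\nu(p)\in\mathbb R^N$ list the values at $p$ of all monomials of degree at most $k$. For $a,b\in S$ put
$$E(a,b)=\{\nu(a+j(b-a)):j=0,\dots,k\}.$$

**Algorithm 1.** Cluster-By-Lifting

```
let Λ = {0}.
repeat
  join a and b by an edge whenever E(a,b) ⊆ Λ.
  present the connected components.
  on a merge request, pick a and b from the two clusters
    and replace Λ by the span of Λ ∪ E(a,b).
until the hypothesis is correct
```

**Theorem 1.** *Algorithm 1 finds the target with at most $N$ queries in time $\mathrm{poly}(N,L)$.*

*Proof.* Let $f$ be the product of the affine forms defining the target hyperplanes, viewed as a nonzero vector in $\mathbb R^N$. It is orthogonal to $E(a,b)$ exactly when it vanishes on the line through $a$ and $b$. This happens exactly when one of its factors vanishes on that line, that is, when $a$ and $b$ are in the same target cluster.

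By induction, $\Lambda\subseteq f^\perp$ at all times. Hence every component is pure, and the teacher can only request merges. The chosen points $a,b$ are not adjacent, so each merge increases $\dim\Lambda$. This can happen at most $N-1$ times. Each round consists of polynomially many Gaussian eliminations on rational vectors of polynomial bit length. □

Since $N\le\min\{(k+1)^d,(d+1)^k\}$, the algorithm is efficient if either parameter is bounded.

## 5 Cryptographic Lower Bounds from Hidden Pairs

A teacher can keep answering for a long time with very little knowledge of the target. Suppose the sample is divided into pairs, each lying inside one cluster. Suppose also that the pairs are colored with two colors, and that no cluster contains both colors. We will see that this is enough to answer $\Omega(m)$ queries, provided the pairs and colors look random to the algorithm.

We first state the assumptions. Let $K$ be a power of two, $R=\mathbb Z[X]/(X^K+1)$ and $R_q=R/qR$. Let $r\ge1$ and put $n=Kr$. The noise distribution $\chi$ on $R$ has independent coefficients, each a discrete Gaussian of width $n$ truncated to $[-n^2,n^2]$. Our proofs use only this bound on the noise. The problem $\mathrm{LWE}(K,r,q)$ is to distinguish samples
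$$(a,\ \langle a,s\rangle+e)\in R_q^{r+1}$$
from uniform ones. Here $s\in R_q^r$ is uniform and common to all samples, each $a$ is uniform, and each $e$ is drawn from $\chi$. The case $K=1$ is ordinary LWE.

The problem is *$T$-hard* if no randomized circuit of size $T$, given as many samples as it can read, has advantage more than $1/T$. We always take $T\le2^n$. The modulus is a prime with $n^{50}\le q\le n^{O(1)}$; we have not optimized the exponent. We use three assumptions.

- *Polynomial LWE:* for every constant $c$, $\mathrm{LWE}(1,n,q)$ is $n^c$-hard for all large $n$.
- *Exponential LWE:* $\mathrm{LWE}(1,n,q)$ is $2^{\Omega(n)}$-hard.
- *Exponential Module-LWE:* $\mathrm{LWE}(K,r,q)$ is $2^{\Omega(n)}$-hard for all $K$ and all large $r$.

The best known attacks for polynomial moduli take time $2^{\Theta(n)}$. Throughout, $n$ is sufficiently large.

A list of triples $(p_i,p_i',y_i)$, each consisting of two points and a color $y_i\in\{0,1\}$, is *$k$-realizable* if its points have a target clustering with at most $k$ clusters such that $p_i$ and $p_i'$ always share a cluster and every cluster has only one color. We call $p_i$ and $p_i'$ *partners*.

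The following teacher works from such a list, with $m$ points in total. To *open* a point is to look up its partner and its color. The point and its partner both count as opened from then on. All choices are made by taking the first option in a fixed order determined by $S$.

**Algorithm 2.** Simulated-Teacher

```
on each query, repeat the following trial until a request is issued:
  if m/100 trials have already been made in total then give up.
  if some hypothesis cluster contains two unopened points then
    open both. if their colors differ, request a split of that cluster.
  else
    open an unopened point that is a singleton cluster.
    if its partner is a singleton cluster, request their merge.
  end if
```

**Lemma 1.** *Let $m$ be a multiple of $400$. Suppose $S$ is divided into two halves, the partners form a uniformly random perfect matching between the halves, and the pairs have independent uniform colors. Then an algorithm that sees only $S$ and the requests makes Algorithm 2 give up within $m/400$ queries with probability at most $e^{-m/7200}$.*

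*Proof.* A trial opens at most four points. So at most $m/25$ points are ever opened, and at least $12m/25$ remain unopened in each half. Conditioned on everything opened so far and on the coins of the algorithm, the remaining matching and colors are still uniform.

In a trial of the first kind, the two points are partners with probability at most $25/(12m)$. Otherwise their colors differ with probability $1/2$.

In a trial of the second kind, each hypothesis cluster has at most one unopened point. An unopened point that is not a singleton therefore shares its cluster with an opened point, and there are at most $m/25$ such points. Hence an unopened singleton exists, and its partner is a singleton with probability at least $11/12$.

Thus each trial produces a request with conditional probability at least $1/3$. Giving up within $m/400$ queries means that fewer than a quarter of the $m/100$ trials did so. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most $\exp(-2(m/100)/12^2)=e^{-m/7200}$. □

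It remains to produce realizable lists that look random. The next definition says what we need.

**Definition 2.** *A **$(k,d)$-pairing** from $\mathrm{LWE}(K,r,q)$ to a class consists of a source and an encoder. The source outputs a random sequence $v_1,v_2,\dots$ of elements of a finite set $V$. The encoder is a randomized $\mathrm{poly}(k,d,n)$-time map that either discards an element of $V$ or turns it into a triple $(p,p',y)$ with points in dimension $d$. For every $m$ we require:*

1. *If $\mathrm{LWE}(K,r,q)$ is $T$-hard, then circuits of size $T-\mathrm{poly}(m,d,n)$ distinguish $v_1,\dots,v_m$ from uniform with advantage at most $(m+1)/T$.*
2. *The triples lie in $P\times P'\times\{0,1\}$, where $P$ and $P'$ are disjoint sets of at least $8^n$ points each. On a uniform input, the encoder discards with probability at most $10^{-4}$ and outputs any given triple with probability at most $1/(2|P||P'|)$.*
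3. *With probability at least $9/10$, the triples obtained by encoding $v_1,\dots,v_m$ are $k$-realizable.*

**Theorem 2.** *Suppose a class has a $(k,d)$-pairing from a $T$-hard problem. Let $m$ be a multiple of $400$ with $k+d+n\le m\le2^n$. If an algorithm solves all instances with $m$ points, dimension $d$ and at most $k$ clusters using $m/400$ queries and time $\tau\ge m$, then $\tau\ge T^{\Omega(1)}$. Consequently, every algorithm of cost $F$ satisfies*
$$F(k,d)+k+d+n\ \ge\ T^{\Omega(1)}.\tag{1}$$

*Proof.* We build a distinguisher for $v_1,\dots,v_m$. It encodes these elements and keeps the first $m/2$ triples. If there are too few triples, or if two of their points coincide, it accepts. Otherwise it forms $S$ by listing the points $p_i$ in order, followed by the points $p_i'$ in random order.

For each $k'\le k$, it runs the algorithm on $(S,k')$ against a fresh copy of Algorithm 2, for at most $m/400$ queries and $\tau$ steps. It accepts if the teacher gives up in some run. The distinguisher has size $\mathrm{poly}(\tau)$.

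Suppose the input comes from the source, the triples are realizable, and the runs are reached. Consider the run in which $k'$ is the true number of clusters. Every simulated request is valid, since points of different colors are in different clusters and partners are in the same cluster. Until it gives up, Algorithm 2 therefore agrees with a genuine teacher. Against that teacher, the algorithm presents the target within $m/400$ queries with probability at least $2/3$. No request is valid for the target, so Algorithm 2 gives up at that query or earlier. By property 3, the distinguisher accepts with probability at least $3/5$.

Now suppose the input is uniform. By Markov's inequality, there are too few triples with probability at most $2\cdot10^{-4}$. Otherwise the kept triples are independent, and the law of each is pointwise at most $(1-10^{-4})^{-1}$ times the uniform law on $P\times P'\times\{0,1\}$. Since $|P|,|P'|\ge m^3$, two points coincide with probability at most $1/m$.

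If the triples were exactly uniform, then the matching and colors would be uniform given $S$, and Lemma 1 would apply to each run. Passing to the actual law, the probability that the teacher gives up in some run is at most
$$(1-10^{-4})^{-m/2}\cdot k\,e^{-m/7200}\le m\,e^{-m/16000}.$$
So the distinguisher accepts with probability at most $1/10$.

Its advantage is at least $1/2$, and property 1 gives $\mathrm{poly}(\tau)\ge T$.

For (1), take $m=2000\lceil F(k,d)+k+d+n\rceil$. If $m>2^n\ge T$ we are done. Otherwise $F(k,d)+m/500\le m/400$, and on the samples produced by the encoder the algorithm takes time $\mathrm{poly}(m)$. The argument above gives $\mathrm{poly}(m)\ge T$. □

*Remark 1.* The proof of Lemma 1 conditions on everything that has been opened. All our lower bounds therefore hold even if each `split` request comes with two points that must be separated.

## 6 Hardness of Clustering Hyperplanes

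We will construct two independent-looking integer vectors $x,x'$ and a hidden vector $w$ such that the integers $t=\langle w,x\rangle$ and $t'=\langle w,x'\rangle$ determine each other. One hyperplane for each possible pair $(t,t')$ then covers both points.

An exact linear relation between $t$ and $t'$ would be found by Gaussian elimination. We use an approximate relation $t\theta+t'\theta'\approx0\pmod1$ instead. Its tolerance is large enough to absorb the LWE noise, but smaller than the spacing of the relevant multiples of $\theta$ and of $\theta'$.

In this section and the next, $q$ is a prime in $[n^{50},2n^{50}]$ with $q\equiv5\pmod 8$. For $f\in R_q$, let $|f|_q$ be the largest absolute value of a coefficient, with residues taken in $(-q/2,q/2)$. We use the following result of Lyubashevsky and Seiler [15, Corollary 1.2], which is trivial for $K=1$: for such a prime,
$$0<|f|_q<\sqrt{q/2}\quad\Longrightarrow\quad f\text{ is invertible in }R_q.\tag{2}$$

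The first step is a source whose outputs satisfy a hidden relation of any prescribed shape.

**Lemma 2.** *Let $U\subset R^D$ be a set of at least $n^{52n}$ vectors. Suppose that the coefficients of each vector lie in $[n]$ and have total sum less than $\sigma$. Then there is a source on $R_q^{D+1}$ that has property 1 for $d\ge D$ and satisfies the following. With probability at least $1-1/n$ there is a vector $w=(u,1)$, with $u\in U$, such that*
$$|\langle w,v_i\rangle|_q\le\sigma n^2\quad\text{for all }i.\tag{3}$$

*Proof.* Choose a uniform matrix $B\in R_q^{D\times r}$. From each LWE sample $(a_i,b_i)$ form
$$v_i=(Ba_i+z_i,\ b_i),\qquad z_i\sim\chi^D.$$
Replacing all the $b_i$ by uniform elements costs advantage at most $1/T$. After that, $(B,Ba_i+z_i)$ consists of $D$ LWE samples with secret $a_i$, and $a_i$ is used nowhere else. We replace the vectors $Ba_i+z_i$ by uniform ones, one at a time, at a cost of $1/T$ each. This proves property 1.

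For distinct $u,u'\in U$, some coordinate of $u-u'$ is invertible by (2). So $B^{\mathsf T}(u-u')$ is uniform in $R_q^r$, a set of size $q^n$. The collision probability of $B^{\mathsf T}u$ for uniform $u\in U$ thus has expectation at most $q^{-n}+1/|U|$ over $B$.

The size of the image is at least the reciprocal of the collision probability. By Jensen's inequality and $|U|\ge nq^n$, its expectation is at least $(1-1/n)q^n$. Since $s$ is uniform, with probability at least $1-1/n$ some $u\in U$ has $B^{\mathsf T}u=-s$. Then $\langle w,v_i\rangle=\langle u,z_i\rangle+e_i$, which gives (3). □

The second step cuts one number into two independent digits. Write $\|\xi\|$ for the distance from a real number $\xi$ to the nearest integer.

**Lemma 3.** *Let $\sigma$ be a sufficiently large integer and $W=\sigma^3$. In time $\mathrm{poly}(\sigma)$ one can find rationals $\theta,\theta'$ and a bijection $\psi:[W^2]\to[W]\times[W]$ such that:*

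*(a) if $\psi(i)=(x,x')$, then $\|x\theta+x'\theta'-i/W^2\|\le1/W^2$;*

*(b) for every integer $\Delta$ with $0<|\Delta|\le2\sigma W$, both $\|\Delta\theta\|$ and $\|\Delta\theta'\|$ exceed $20\sigma/W^2$.*

*Proof.* Let $M=W^2+1$. For a unit $\alpha$ modulo $M$, put $\theta=\alpha/M$ and $\theta'=\alpha W/M$. The residues $\alpha(x+Wx')\bmod M$, for $x,x'\in[W]$, are distinct and miss exactly one element of $[M]$. Let $\psi$ enumerate the pairs in increasing order of their residues. The residue of $\psi(i)$ is $i$ or $i+1$, and both $i/M$ and $(i+1)/M$ are within $1/M$ of $i/W^2$. This proves (a).

For (b), choose the unit $\alpha$ uniformly. Then $\alpha W$ is also a uniform unit. Fix $0<\Delta\le2\sigma W<M$ and let $g=\gcd(\Delta,M)$. The residue $\alpha\Delta$ is uniform on a set of $\varphi(M/g)$ nonzero multiples of $g$, where $\varphi$ is Euler's function. At most $42\sigma/g$ of these are within $21\sigma$ of zero modulo $M$. Moreover,
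$$g\,\varphi(M/g)\ge\varphi(M)\ge M/(1+\log M).$$
Hence the probability that some $\alpha\Delta$ or $\alpha W\Delta$ is within $21\sigma$ of zero is at most
$$2\cdot2\sigma W\cdot\frac{42\sigma(1+\log M)}{M}=O\Big(\frac{\log\sigma}{\sigma}\Big)<1.$$
Since $21\sigma/M\ge20\sigma/W^2$, some $\alpha$ satisfies (b). Exhaustive search finds it. □

The third step turns linked inner products into hyperplanes.

**Lemma 4.** *Let $w,x_i,x_i'\in\mathbb Z^{D+1}$ with $w\ne0$, and put $t_i=\langle w,x_i\rangle$ and $t_i'=\langle w,x_i'\rangle$. Suppose the $t_i$ take at most $k$ values, and that*
$$t_i=t_j\ \text{ or }\ t_i'=t_j'\quad\Longrightarrow\quad(t_i,t_i',y_i)=(t_j,t_j',y_j).\tag{4}$$
*Then the triples $\big((x_i,1,0),(x_i',0,1),y_i\big)$ are $k$-realizable by hyperplanes in $\mathbb R^{D+3}$.*

*Proof.* For each pair $(t,t')$ that occurs, take the hyperplane
$$\{(x,f,f'):\langle w,x\rangle=tf+t'f'\}.$$
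It contains $(x_i,1,0)$ if and only if $t_i=t$, and it contains $(x_i',0,1)$ if and only if $t_i'=t'$. By (4), there are at most $k$ hyperplanes, each point lies on exactly one, partners lie on the same one, and the points on each have one color. □

**Lemma 5.** *Let $K=1$, and let $U$ and $\sigma$ be as in Lemma 2, with $\sigma$ sufficiently large and $\sigma\le52n^2$. Then there is a $(\sigma^4,D+3)$-pairing from $\mathrm{LWE}(1,n,q)$ to hyperplanes.*

*Proof.* We use the source of Lemma 2 and the objects of Lemma 3. Note that $q\ge n^2W^2$.

Given $v$, the encoder picks a uniform color $y$ and adds $y(q-1)/2$ to the last coordinate modulo $q$. Call the result $\hat v\in[q]^{D+1}$. For each coordinate $j$, it picks a uniform $\xi_j\in[W^2]$ and sets
$$i_j=\Big\lfloor\frac{\hat v_jW^2+\xi_j}{q}\Big\rfloor,\qquad(x_j,x_j')=\psi(i_j).$$
It outputs $((x,1,0),(x',0,1),y)$ and never discards.

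If $v$ is uniform, then the $i_j$ are uniform in $[W^2]$ and independent of each other and of $y$. So $(x,x',y)$ is exactly uniform. Also $W^{D+1}\ge\sigma^D\ge|U|\ge8^n$. This is property 2.

For property 3, suppose that (3) holds. We have $|i_j/W^2-\hat v_j/q|\le1/W^2$, so Lemma 3(a) gives
$$\|x_j\theta+x_j'\theta'-\hat v_j/q\|\le2/W^2.$$
Multiply by $w_j$ and sum over $j$. The integers $t=\langle w,x\rangle$ and $t'=\langle w,x'\rangle$ lie in $[\sigma W]$ and satisfy
$$\|t\theta+t'\theta'-y/2\|\le\frac{2\sigma}{W^2}+\frac{\sigma n^2+1}{q}\le\frac{4\sigma}{W^2}.$$

Suppose two triples have $t_1=t_2$, and let $\Delta=t_1'-t_2'$. Subtracting their inequalities gives
$$\|\Delta\theta'-(y_1-y_2)/2\|\le8\sigma/W^2.$$
Hence $\|2\Delta\theta'\|\le16\sigma/W^2$, and Lemma 3(b) forces $\Delta=0$. Since $8\sigma/W^2<1/2$, we also get $y_1=y_2$. The case $t_1'=t_2'$ is symmetric. Thus (4) holds, and Lemma 4 applies with $k=\sigma W=\sigma^4$. □

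We can now prove the main result.

**Theorem 3.** *Suppose an algorithm clusters hyperplanes with cost $F$.*

*(a) Under polynomial LWE, $F$ is not bounded by a polynomial. In particular, there is no efficient algorithm for hyperplanes.*

*(b) Under exponential LWE, $F(d^8,d)\ge2^{\Omega(d)}$.*

*(c) Under exponential LWE, for large $d$ and $(\log\log d)^5\le k\le d$,*
$$F(k,d)\ \ge\ d^{\,\Omega\left(k^{1/4}/\log(k\log d)\right)}=d^{\,\omega(1)}.$$

*Proof.* For (a) and (b), let $n=\lfloor d/53\rfloor$, $D=52n$, $U=[n]^D$ and $\sigma=52n^2$. Lemma 5 gives a pairing with $\sigma^4\le d^8$ clusters in dimension $D+3\le d$. By (1) and monotonicity,
$$F(d^8,d)+\mathrm{poly}(d)\ge T^{\Omega(1)}.$$
Taking $T$ to be an arbitrarily large polynomial proves (a). Taking $T=2^{\Omega(n)}$ proves (b).

For (c), let $\sigma=\lfloor k^{1/4}\rfloor$ and $D=d-3$. Let $U$ consist of the vectors in $\{0,1\}^D$ with exactly $\sigma-1$ ones. Then $|U|\ge(D/\sigma)^{\sigma-1}\ge d^{\sigma/2}$. Put
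$$\lambda=\sigma\log d,\qquad n=\Big\lfloor\frac{\lambda}{104\log\lambda}\Big\rfloor.$$
We have $n^{52n}\le2^{\lambda/2}\le|U|$ and $\sigma\le\lambda\le n^2$, so Lemma 5 applies. By (1), $F(k,d)+k+d+n\ge2^{\Omega(n)}$. Finally,
$$\frac{n}{\log d}=\Omega\Big(\frac{k^{1/4}}{\log(k\log d)}\Big),$$
which tends to infinity because $k\ge(\log\log d)^5$. The terms $k+d+n$ are therefore negligible. □

*Remark 2.* The time bound does not need an exponentially large sample. Apply the first part of Theorem 2 to the pairing in (b), with $m=400d^9$. Under exponential LWE, clustering these points with $m/400$ queries takes time $2^{\Omega(d)}=m^{\Omega(d/\log d)}$. The points have integer coordinates bounded by a polynomial in $d$.

## 7 Hardness in Low Dimension

Theorem 3 leaves room for an algorithm of cost $2^{O(d)}\mathrm{poly}(k)$. To exclude it, we pack a whole ring element into one integer coordinate by evaluating it at a large integer, as in Kronecker substitution.

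Evaluation respects products only if no reduction modulo $X^K+1$ occurs. We therefore give the hidden vector degree below $K/4$ and the digits degree below $3K/4$. Lemma 3 must then be replaced by an approximate version.

**Lemma 6.** *For $K\ge4$ there is an $(n^{23K},208r+3)$-pairing from $\mathrm{LWE}(K,r,q)$ to hyperplanes.*

*Proof.* Put $D=208r$, $\sigma=52n^2$, $W=n^{20}$ and $J=n^{25}$. Let $U$ consist of all vectors of $D$ polynomials of degree below $K/4$ with coefficients in $[n]$. Each vector has $52n$ coefficients, so Lemma 2 applies. We use its source.

*Choice of the digits.* Let $Z$ be the set of polynomials of degree below $3K/4$ with coefficients in $[W]$, so $|Z|=n^{15K}$. Divide $[q]$ into $J$ intervals whose lengths differ by at most one. Doing this in each coefficient divides $R_q$ into $J^K$ *cells*. Two elements $f,g$ of one cell satisfy $|f-g|_q\le2q/J$.

For uniform $\alpha,\beta,\gamma\in R_q$, define
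$$h(x,x')=\alpha x+\beta x'+\gamma\qquad(x,x'\in Z).$$
Let $\lambda(c)$ be the fraction of $R_q$ in the cell $c$, and let $\mu(c)$ be the fraction of $Z\times Z$ that $h$ maps into $c$. By (2), the values of $h$ are uniform and pairwise independent. Thus $\mu(c)$ has mean $\lambda(c)$ and variance at most $\lambda(c)/|Z|^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_c|\mu(c)-\lambda(c)|\le J^{K/2}/|Z|=n^{-5K/2}\le n^{-10}.$$
So with probability at least $1/2$,
$$\sum_c|\mu(c)-\lambda(c)|\le2n^{-10}.\tag{5}$$

Next, let $\Delta\in R$ be nonzero, with all coefficients smaller than $\sigma W$ in absolute value. By (2), the elements $2\alpha\Delta$ and $2\beta\Delta$ are uniform. We require that
$$|2\alpha\Delta|_q>13\sigma q/J\quad\text{and}\quad|2\beta\Delta|_q>13\sigma q/J\quad\text{for all such }\Delta.\tag{6}$$
This fails with probability at most $2(2\sigma W)^K(27\sigma/J)^K=o(1)$, since $\sigma^2W/J=O(1/n)$. Fix $\alpha,\beta,\gamma$ satisfying (5) and (6). Exhaustive search finds them in time $n^{O(K)}$, which is polynomial in $k=n^{23K}$.

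*The encoder.* Pick a uniform color $y$, and obtain $\hat v$ by adding the constant $y(q-1)/2$ to the last coordinate of $v$. Treat the coordinates independently, as follows. If $\hat v_j$ lies in the cell $c$, then with probability $\min\{1,\mu(c)/\lambda(c)\}$ choose $(x_j,x_j')$ uniformly from $h^{-1}(c)$. With the remaining probability, discard $v$.

If $v$ is not discarded, evaluate all the $x_j$ and $x_j'$ at $X=\sigma W$. This gives integer vectors $\bar x,\bar x'$. Output $((\bar x,1,0),(\bar x',0,1),y)$. All of this takes time $n^{O(K)}$.

For uniform $v$, coordinate $j$ yields a given pair of $h^{-1}(c)$ with probability
$$\frac{\min\{\lambda(c),\mu(c)\}}{\mu(c)|Z|^2}\le\frac1{|Z|^2}.$$
By (5), it causes a discard with probability at most $n^{-10}$. There are $D+1=O(n)$ coordinates, evaluation is injective on $Z$, and $|Z|^{D+1}\ge8^n$. Property 2 follows.

*Realizability.* Suppose that (3) holds. Compute $t=\sum_jw_jx_j$ and $t'=\sum_jw_jx_j'$ in $\mathbb Z[X]$. These polynomials have degree below $K$ and coefficients in $[\sigma W]$. Since $h(x_j,x_j')$ and $\hat v_j$ share a cell,
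$$\Big|\alpha t+\beta t'+\gamma\sum_jw_j-y\,\frac{q-1}2\Big|_q\le\frac{2\sigma q}J+\sigma n^2\le\frac{3\sigma q}J.$$

Suppose two triples have $t_1=t_2$, and let $\Delta=t_1'-t_2'$. Then
$$\Big|\beta\Delta-(y_1-y_2)\frac{q-1}2\Big|_q\le\frac{6\sigma q}J.$$
Doubling gives $|2\beta\Delta|_q\le12\sigma q/J+1$, so $\Delta=0$ by (6). As $6\sigma q/J<(q-1)/2$, we also have $y_1=y_2$. The case $t_1'=t_2'$ is symmetric.

Let $\bar w$ be the evaluation of $w$ at $\sigma W$. Then $\langle\bar w,\bar x\rangle$ is the integer whose digits in base $\sigma W$ are the coefficients of $t$, and likewise for $t'$. These integers therefore satisfy (4), and they take at most $(\sigma W)^K\le n^{23K}$ values. Lemma 4 gives property 3. □

**Theorem 4.** *Assume exponential Module-LWE. If an algorithm clusters hyperplanes with cost $F$, then for large $k$ and $(\log\log k)^2\le d\le k^{1/8}$,*
$$F(k,d)\ \ge\ k^{\,\Omega\left(d/\log(d\log k)\right)}=k^{\,\omega(1)}.$$
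*In particular, no algorithm has cost $2^{\mathrm{poly}(d)}\,\mathrm{poly}(k)$.*

*Proof.* If $d\ge k^{1/100}$, then $d\log k/\log(d\log k)\le100d$, and the bound follows from Theorem 3(b).

Otherwise let $r=\lfloor d/211\rfloor$, and let $K$ be the largest power of two with $(Kr)^{23K}\le k$. Then $4\le K\le\log k$. By maximality, $46K\log(2Kr)>\log k$. Hence
$$n=Kr=\Omega\Big(\frac{d\log k}{\log(d\log k)}\Big),$$
and this is $\omega(\log k)$ because $d\ge(\log\log k)^2$. Lemma 6 and (1) give $F(k,d)+k+d+n\ge2^{\Omega(n)}$, where the terms $k+d+n$ are negligible.

For the last assertion take $d=\lceil(\log\log k)^2\rceil$, so that $2^{\mathrm{poly}(d)}=k^{o(1)}$. □

## 8 Hardness of Clustering Conjunctions and Half-Spaces

The algorithm of [4] for conjunctions is efficient only for constant $k$. We show that no algorithm is efficient for all $k$. This time we cut a sample in two by the Chinese remainder theorem. The cluster of a point will be the noise of its sample, which either half determines.

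Let $r=K\ge2$, so $n=K^2$. Let $q$ be the least prime congruent to $1$ modulo $2n^{50}$. By Linnik's theorem, $q=n^{O(1)}$.

**Theorem 5.** *If $\mathrm{LWE}(K,K,q)$ is $2^{\omega(\sqrt n\log n)}$-hard, then no algorithm clusters $k$ conjunctions over $\{0,1\}^d$ with cost $\mathrm{poly}(k,d)$.*

*Proof.* Since $q\equiv1\pmod{2K}$, the polynomial $X^K+1$ has distinct roots $\zeta_1,\dots,\zeta_K$ modulo $q$. Evaluation at these roots is an isomorphism $R_q\to\mathbb Z_q^K$. We use one Boolean variable for each triple $(j,g,g_0)$ with $1\le j\le K$, $g\in\mathbb Z_q^K$ and $g_0\in\mathbb Z_q$. Thus $d=Kq^{K+1}$.

The source outputs LWE samples, so property 1 is immediate. Given $(a,b)$, the encoder picks a uniform color $y$ and sets $\hat b=b+y(2n^2+1)$. The point $p$ has ones exactly at the variables $(j,a(\zeta_j),\hat b(\zeta_j))$ with $j\le K/2$. The point $p'$ is defined in the same way with $j>K/2$. On a uniform input, $p$, $p'$ and $y$ are independent. The two points are uniform on disjoint sets of size $q^{(K+1)K/2}\ge8^n$. This is property 2.

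For an LWE sample with noise $e$, let $\hat e=e+y(2n^2+1)$. It ranges over a set $\mathcal E\subset R$ of size $k=2(2n^2+1)^K$, and its constant coefficient determines $y$. For $\varepsilon\in\mathcal E$, let $f_\varepsilon$ be the conjunction of the negations of all variables $(j,g,g_0)$ with
$$g_0-\langle g,s(\zeta_j)\rangle\ne\varepsilon(\zeta_j)\pmod q.$$
The point $p$ satisfies $f_\varepsilon$ exactly when $\Delta=\hat e-\varepsilon$ vanishes modulo $q$ at the first $K/2$ roots. The same holds for $p'$ with the last $K/2$ roots.

We claim that either condition forces $\Delta=0$. Otherwise, multiplication by $\Delta$ on the integral domain $R$ is a nonsingular $K\times K$ integer matrix, with entries bounded by $4n^2+1$. Its rank modulo $q$ is at most $K/2$, so $q^{K/2}$ divides its determinant. Hadamard's inequality then gives
$$q^{K/2}\le\big(\sqrt K(4n^2+1)\big)^K,$$
which contradicts $q\ge n^{50}$.

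Hence $p$ and $p'$ both satisfy $f_{\hat e}$ and no other $f_\varepsilon$. This is property 3. Both $k$ and $d$ are $2^{O(\sqrt n\log n)}$, so (1) excludes polynomial cost. □

Since a conjunction is a box, Theorem 5 also applies to axis-aligned boxes. Two more classes inherit their hardness from hyperplanes. In a *Voronoi clustering*, each point belongs to the nearest of $k$ unknown centers.

**Corollary 1.** *Under polynomial LWE, neither $k$ half-spaces nor $k$ Voronoi cells in $\mathbb R^d$ can be clustered with cost $\mathrm{poly}(k,d)$. Under exponential LWE, this holds even for $k=O((\log\log d)^5)$.*

*Proof.* Take a hyperplane instance, and write its hyperplanes as $\langle w_c,\tilde p\rangle=0$, where $\tilde p=(p,1)$. Map each point to $\tilde p\otimes\tilde p$. For small enough $\delta>0$, cluster $c$ is cut out by the inequality $\langle w_c,\tilde p\rangle^2<\delta$. This is a half-space in the new coordinates.

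Now scale each $w_c$ to unit length. The squared distance from $\tilde p\otimes\tilde p$ to the center $-w_c\otimes w_c$ is
$$\langle\tilde p,\tilde p\rangle^2+1+2\langle w_c,\tilde p\rangle^2.$$
It is uniquely minimized by the hyperplane containing $p$, so the target is also a Voronoi clustering.

An algorithm of cost $F$ for either class therefore clusters hyperplanes with cost $F(k,(d+1)^2)$. Apply Theorem 3(a) and (c). □

Corollary 1 gives a negative answer to the question of [14] about half-spaces when $k$ is part of the input. It makes no claim about a fixed number of clusters.

## 9 Conclusion

Under lattice assumptions, the exponential dependence on the dimension in clustering hyperplanes is necessary, even for algorithms allowed a small constant fraction of the trivial number of queries. The problem is tractable when $k$ or $d$ is bounded. It is intractable once the smaller parameter exceeds a fixed power of the double logarithm of the larger. Thus a class can be easy to learn from labels, need very few split and merge requests in principle, and still force every polynomial-time algorithm to make linearly many.

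The following questions remain.

1. For few hyperplanes in high dimension, the exponent of $d$ lies between roughly $k^{1/4}$ and $k$. What is its true order?
2. Is the problem hard whenever both $k$ and $d$ are unbounded?
3. Can the hardness of conjunctions be based on ordinary LWE?
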